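\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\df}{\emph}
\newcommand{\Bl}{\mathcal{B}}
\DeclareMathOperator{\tp}{top}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Theorem}{Theorem}
\renewcommand{\theTheorem}{\Alph{Theorem}}

\begin{document}

\title{Learning Read-Once Functions with an Optimal\\Number of Subcube Identity Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact identification of read-once Boolean functions by membership and
subcube identity queries. For a finite basis of maximum fan-in $l$, the best known
upper bound on the number of queries is $O(n^{l+2})$, where $n$ is the number of
variables. We prove that, for every fixed $l\ge3$, a deterministic algorithm needs
only $O(n^{\lceil l/2\rceil})$ queries. We also prove a matching lower bound for the
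basis of all functions of fan-in at most $l$. This answers a question of Chistikov
and Voronenko.
\end{abstract}

\tableofcontents

\section{Introduction}

A sealed device computes a Boolean function $f$ of $n$ inputs. It is known to be wired
as a formula in which no variable is used twice and no gate has more than $l$ inputs.
Two experiments are permitted:
\begin{itemize}
\item[$(\imath)$] set all the inputs and read the output;
\item[$(\imath\imath)$] set some of the inputs and find out whether the others can
still affect the output.
\end{itemize}
How many experiments does it take to determine $f$?

Chistikov and Voronenko~\cite{cv} showed that $O(n^{l+2})$ experiments suffice if a
certain conjecture holds, and asked whether this bound is tight. The conjecture was
later proved by Chistikov~\cite{ch}. To our knowledge, the bound has not been improved
since. We prove that the true order of growth is
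\[
\Theta\bigl(n^{\lceil l/2\rceil}\bigr)\qquad\text{for every fixed } l\ge3 .
\]
For gates of fan-in four, for example, $n^6$ is replaced with $n^2$.

The exponent has a simple explanation. To test a gate, one has to drive its inputs
through all combinations of values without knowing which variables feed which input.
With experiments of type $(\imath)$, one guesses a variable for every input. With
those of type $(\imath\imath)$, one guess can serve two inputs, because a conjunction
is forced to zero by one argument while the others stay free. Our algorithm adds
variables one at a time, and the newest variable need not be guessed. One
configuration of a gate remains too expensive to test in this way. We deal with it by
choosing the order in which variables are added.

Section~\ref{s:pre} fixes the terminology, and section~\ref{s:known} reviews earlier
work, including the two known results that we use. In subsections~\ref{ss:set}
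and~\ref{ss:gate} we show how to test a single gate. Subsection~\ref{ss:upper} gives
the algorithm and the upper bound, and subsection~\ref{ss:lower} the lower bound. One
combinatorial lemma is proved in the Appendix.

\section{Preliminaries}
\label{s:pre}

\subsection{Basic definitions}

A \df{basis} is a set of Boolean functions, and $B_l$ is the basis of all functions
of at most $l$ variables. A function of the variables $X=\{x_1,\dots,x_n\}$ is
\df{read-once} over a basis if some formula over this basis expresses it without
repeating a variable.

A function is \df{sensitive} to $x$ at a point if flipping $x$ there changes its
value. The variable $x$ is \df{essential} if such a point exists, and \df{fictitious}
otherwise. We identify a partial assignment with the \df{subcube} formed by its total
extensions. The restriction of a function to a subcube is a \df{projection}.

\subsection{The problem of exact identification}

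The learner knows $X$ and the basis, and has to determine an unknown read-once
\df{target} $f$, which may have fictitious variables. A \df{membership query} returns
the value of $f$ at a point. A \df{subcube identity query} tells whether $f$ is
constant on a subcube.

As in~\cite{cv}, algorithms are deterministic, and their complexity is the worst-case
number of queries. The algorithm of~\cite{cv} also runs in polynomial time; we make no
such claim for ours. Constants in $O(\cdot)$ depend only on $l$, and logarithms are
binary.

\section{Learning read-once functions}
\label{s:known}

\subsection{Known bounds}

Bshouty, Hancock and Hellerstein~\cite{bhh}, extending the work of Angluin,
Hellerstein and Karpinski~\cite{ahk}, identify read-once functions over $B_l$ with
$O(n^{l+2})$ membership and $n$ equivalence queries. In~\cite{cv}, each equivalence
query is replaced with $O(n^l)$ membership and subcube identity queries. This step
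rests on the hypercube conjecture about checking tests, established in~\cite{ch}.

\begin{Theorem}[\cite{cv,ch}]
Read-once functions over $B_l$ can be identified with $O(n^{l+2})$ membership and
$O(n^{l+1})$ subcube identity queries.
\end{Theorem}

Checking tests made of membership queries can have size $\Omega(n^l)$
(see~\cite{ch}), so we do not use them. We do use the familiar plan of enlarging a
known projection of the target; see~\cite{bhhk}. Voronenko~\cite{v}, who also
considered the query of type $(\imath\imath)$, follows this plan one variable at a
time with subcube parity queries.

\subsection{Modules and trees}

Let $g$ be a function of variables $R$, all of them essential. A non-empty set
$A\subseteq R$ is a \df{module} if $g=H(g_A,R\setminus A)$ for some function $g_A$ of
the variables $A$. This function is unique up to negation. We fix it and call it the
\df{value} of $A$. For a function $\xi$ of $A$, put $g[A:=\xi]=H(\xi,R\setminus A)$. A
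\df{context} for $A$ is an assignment to $R\setminus A$ under which $H$ is not
constant.

The following theorem goes back to Ashenhurst~\cite{ash} and Kuznetsov~\cite{kuz};
see also~\cite{bioch}. A node of a tree is identified with the set of leaves below it.

\begin{Theorem}
There is a rooted tree with the set of leaves $R$ in which every node is a module,
and every inner node has at least two children and one of three types:
\begin{itemize}
\item \df{linear}: its value is the parity of the values of its children, up to
negation;
\item \df{conjunctive}: every child has a \df{controlling} and a \df{neutral} value,
and the value of the node tells whether some child is controlling;
\item \df{prime}: it is of neither of these types and has at least three children.
\end{itemize}
The modules are exactly the nodes and the non-empty unions of children of a linear or
a conjunctive node.
\end{Theorem}

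We use some immediate consequences without further comment. A node and a module are
nested or disjoint. Let $\tp(A)$ be the smallest node containing a module $A$. If
$|A|\ge2$, then $A$ is a union of at least two children of $\tp(A)$. We call them the
\df{children of $A$} and give $A$ the type of $\tp(A)$. A module properly contained in
$A$ either lies in one child of $A$ or, if $A$ is not prime, is a union of several
children.

A union of children of a conjunctive module is called controlling if one of these
children is controlling, and neutral otherwise. A \df{pair} is a conjunctive module
$w=z\cup r$ divided into two modules $z$ and $r$, which are then unions of its
children. The pair is \df{mixed} at a point if exactly one of $z,r$ is controlling
there.

If $g$ is read-once over $B_l$, a prime node $v$ has at most $l$ children. Indeed,
take the smallest subformula containing all variables of $v$. The inputs of its top
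gate divide $v$ into at most $l$ smaller modules, each of which lies in one child.

\subsection{Learning by majority vote}

An \df{answer sheet} prescribes an answer to every query, not necessarily in a
consistent way. The next statement is an amortized form of a bound of
Moshkov~\cite{mosh} and Heged\"us~\cite{heg}. The proof is theirs.

\begin{Theorem}
\label{T:maj}
Let $V$ be a finite set of functions containing $f$, and let $d\ge4$. Suppose that a
set $Q(M)$ of at most $d$ queries is given for every answer sheet $M$. Then one can
find a sheet $M$ that agrees with $f$ on $Q(M)$ using at most
\[
d+\frac{d}{\log d}\,\log\frac{|V|}{|V'|}
\]
queries, where $V'$ is the set of functions in $V$ consistent with the answers
received.
\end{Theorem}

\begin{proof}
Let $V_0$ be the set of surviving functions, and let $M$ be their majority vote. Ask
the queries of $Q(M)$, always choosing one on which the largest number of survivors
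disagree with $M$. If all the answers agree with $M$, stop. Suppose that the first
disagreement occurs at the $t$-th query and leaves $s$ functions. Then $s\le|V_0|/2$.
Each earlier query removed at least $s$ functions, so $s\le|V_0|/t$ as well. Start a
new round. The bound follows from $t\le(d/\log d)\log\max(2,t)$.
\end{proof}

\section{Subcube identity queries}

\subsection{Definitions and problem setting}
\label{ss:set}

Until Theorem~\ref{th:upper}, we fix $k\ge1$ and put $l=2k+2$. Our aim is to identify
a read-once function $f$ over $B_l$ with $O(n^{k+1})$ queries.

\paragraph{States.}
A \df{state} is a triple $(R,a,g)$, where $\emptyset\ne R\subseteq X$, $a$ is a total
assignment to $X$, and $g$ is the projection of $f$ obtained by fixing the variables
outside $R$ as in $a$. All variables of $R$ must be essential for $g$. Modules and
nodes always refer to $g$. The value of a module at $a$ is its \df{base value}.

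A \df{step} adds a variable $y$ to $R$ and may change $a$ outside $R\cup\{y\}$. The
new function equals $g$ for $y=a(y)$, and some function $\mu\ne g$ for the other value
of $y$. We call $\mu$, and the step, \df{blocking} if $\mu=g[A:=\beta]$ for a module
$A$ and a constant $\beta$.

Variables added earlier are \df{older}. The \df{pivot} is the variable added by the
last blocking step. The \df{hint} is the largest node whose oldest variable is the
pivot. Before the first blocking step there is no pivot and no hint.

For every node $u$, fix a context $\kappa_u$. Let $m_u$ be the number of descendants
of $u$, including $u$, at distance at most $l$ from it. Note that
\begin{equation}
\label{e:sum}
\sum_u m_u=O(n),\qquad\text{and hence}\qquad\sum_u m_u^k=O(n^k).
\end{equation}
For every module $A$ and bit $\beta$, fix an assignment $\sigma(A,\beta)$ to $A$ that
gives it the value $\beta$. If $A$ is conjunctive, choose it so that the children of
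$A$ are all controlling or all neutral.

\paragraph{Gates.}
For the analysis only, fix a read-once formula for $f$ over $B_l$ that has no
constants and in which every gate depends essentially on all its inputs. A subformula,
or its top gate, is \df{represented} if the subformula contains a variable of $R$. Its
variables in $R$ then form a module. Its \df{current function} is obtained by fixing
the other variables as in $a$; up to negation, this is the value of the module.

Let $G$ be a represented gate. A \df{table} of $G$ is a function of its represented
inputs obtained by fixing its unrepresented inputs. The \df{current table} is the one
given by $a$. Replacing it with a table $\theta$ turns $g$ into a function $g^\theta$
of $R$. Different tables give different functions.

Let $A_G$ be the module of $G$, and put $u=\tp(A_G)$ and $O=u\setminus A_G$. The
\df{blocks of $G$} are the modules of its represented inputs, together with $O$ if
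$O\ne\emptyset$. They divide $u$ into modules, and $g^\theta=g[u:=\varphi]$ for a
function $\varphi$ of the values of the blocks. We call $\varphi$ the \df{local form}
of $\theta$. If $G$ has an unrepresented input, it has at most $l$ blocks. It has
exactly $l$ only if $O\ne\emptyset$ and just one input is unrepresented.

The expensive configuration mentioned in the introduction is the following. The gate
$G$ is \df{critical} if it has exactly one unrepresented input, and the modules of the
others can be named $S,z_1,r_1,\dots,z_k,r_k$ so that:
\begin{enumerate}
\item every $w_i=z_i\cup r_i$ is a pair;
\item the current table has the form $g_S\oplus W(g_{w_1},\dots,g_{w_k})$;
\item for some function $\alpha$ with $k$ essential arguments, the other table equals
$g_S\oplus\alpha(g_{w_1},\dots,g_{w_k})$ whenever $S$ has its base value or some $w_i$
is not mixed.
\end{enumerate}
A state is \df{good} if, for every critical gate and every such naming, the hint is
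one of the modules $z_i,r_i$.

\subsection{Testing a single gate}
\label{ss:gate}

By a \df{partition} of a node $u$ we always mean a partition into at most $l$ modules.
Let a partition $\Bl$ refine a partition $\rho$. We call the elements of $\Bl$
\df{blocks} and those of $\rho$ \df{parts}.

A \df{fork} is a part, or a node inside a part, that is not contained in a block. A
block that is not a part is a union of children of the smallest fork containing it,
and is said to be \df{attached} to that fork. The \df{members} of a fork are its
attached blocks and those of its children that are forks. They divide the fork into at
least two pieces, so there are fewer than $l$ forks. The case $\rho=\{u\}$ shows that
every element of a partition is a union of nodes at distance less than $l$ from $u$.

A \df{pattern} assigns a value to every block, and thereby to every fork. A
conjunctive fork is \df{mixed} in a pattern if it has both a controlling and a neutral
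member. A part is \df{idle} if it is conjunctive and its attached blocks are neutral,
or it is linear and its attached blocks have their base values. A partial assignment
to $u$ \df{covers} a pattern if it makes the value of every part constant and has a
total extension realizing the pattern.

\begin{lemma}[covering lemma]
\label{l:cover}
For every node $u$ and partition $\rho$ of $u$ there is a family $T(u,\rho)$ of
$O(m_u^k)$ partial assignments to $u$ with the following property. For every partition
$\Bl$ refining $\rho$, a pattern is covered by some member of the family if at least
one of these conditions holds:
\begin{itemize}
\item[\textup{(a)}] apart from idle parts, at most $k$ forks have more than one
attached block;
\item[\textup{(b)}] among any $k$ pairwise disjoint mixed forks, one is the union of
two blocks, one of which is the hint.
\end{itemize}
\end{lemma}

The proof is given in the Appendix. Condition (b) holds, in particular, if there are
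no $k$ pairwise disjoint mixed forks.

For an assignment $b$ to $u$, let $b^\rho$ be obtained by replacing the assignment to
each part $P$ with $\sigma(P,g_P(b))$. The \df{$\rho$-interpolant} of a function
$\varphi$ of $u$ is the function $b\mapsto\varphi(b^\rho)$. It depends only on the
values of the parts, and is determined by at most $2^l$ values of $\varphi$.

Let $\chi$ be a function of $u$ that depends only on the values of the parts. Define a
set $T(u,\rho,\chi)$ of $O(m_u^k)$ subcubes as follows. Start with $T(u,\rho)$. If $u$
is conjunctive, add for each child of $u$ a subcube that makes this child controlling
and leaves the rest of $u$ free. In all these subcubes, free the variables that are
fictitious for $\chi$. Keep the subcubes on which $\chi$ is constant.

\begin{lemma}[checking lemma]
\label{l:check}
In a good state, let $\theta$ be a table of a gate $G$ other than the current one. Let
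$\varphi$ be its local form and $u=\tp(A_G)$. Suppose that the blocks of $G$ refine
$\rho$, and that $\chi$ is either $g_u$ or the $\rho$-interpolant of $\varphi$. If
$\varphi=\chi$ on all subcubes of $T(u,\rho,\chi)$, then $\varphi=\chi$.
\end{lemma}

\begin{proof}
Both functions depend only on the pattern, so they agree on every pattern realized in
one of the subcubes, and in particular on every covered pattern. Assume that
$\varphi\ne\chi$.

By (a), there are $k+1$ forks with more than one attached block. Hence there are $l$
blocks, attached two to each of these forks, and $O\ne\emptyset$. Let $S$ be the block
attached to the same fork $P$ as $O$. Since $O$ is a union of children of $u$, the
fork $P$ is a part and has the type of $u$, which is not prime.

Suppose that $u$ is conjunctive. The patterns in which $O$ and $S$ are neutral are
covered by (a). Any other pattern is realized in a subcube that makes one child of $P$
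controlling and leaves the rest of $u$ free. The function $g_u$ is constant on this
subcube. So is the interpolant, because $O$ is controlling at $b^\rho$ for all points
$b$ of the subcube. Thus $\varphi=\chi$, a contradiction.

So $u$ is linear. By (b), there are $k$ pairwise disjoint conjunctive forks
$w_1,\dots,w_k$. None of them contains $O$ or $S$, and each contains at least two
blocks. They are therefore pairs made of the other $2k$ blocks, and they are uniquely
determined. Again by (b), the hint is not one of these blocks. Moreover,
$\varphi=\chi$ on the patterns in which some $w_i$ is not mixed, by (b), and on those
in which $O$ and $S$ have their base values, by (a).

Each of the sets $O\cup S,w_1,\dots,w_k$ is a module inside a part. Hence $\chi$ and
$g_u$ are functions of $g_O\oplus g_S$ and $g_{w_1},\dots,g_{w_k}$. Flipping the value
of $O$ always flips $g_u$ and $\varphi$. The patterns with $w_1$ not mixed realize all
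values of $O,S,w_1,\dots,w_k$, so it always flips $\chi$ too. It follows that
\[
g_u=g_O\oplus g_S\oplus W(g_{w_1},\dots,g_{w_k}),\qquad
\chi=g_O\oplus g_S\oplus\alpha(g_{w_1},\dots,g_{w_k})
\]
for some $W$ and $\alpha$.

If the $i$-th argument of $\alpha$ is fictitious, all variables of $w_i$ are free in
the subcubes. Every pattern agrees outside $w_i$ with a covered one, so every pattern
is realized in a subcube, and $\varphi=\chi$. Otherwise $G$ is critical and the hint
is not among its modules $z_i,r_i$. This is impossible in a good state.
\end{proof}

In the next two lemmas, queries are addressed to functions of $R$. The sets of queries
depend only on the state, the hint and the given function $\mu$, and not on the
formula for $f$.

\begin{lemma}[identification lemma]
\label{l:id}
For every function $\mu$ of $R$ there is a set of $O(n^k)$ queries with the following
property. If the state is good, $\theta$ is a non-current table of some gate, and
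$g^\theta$ gives the same answers as $\mu$, then $g^\theta=\mu$.
\end{lemma}

\begin{proof}
For every node $u$ we list $O(m_u^k)$ queries, which is enough by~\eqref{e:sum}. Let
$\mu_u$ be the projection of $\mu$ by $\kappa_u$, negated if $\kappa_u$ turns $g$ into
the negation of $g_u$. A query about $\mu_u$ is a query about $\mu$ with $\kappa_u$
appended.

Start with $\rho=\{u\}$ and repeat the following. List the membership queries at the
points $b^\rho$, and let $\chi$ be the $\rho$-interpolant of $\mu_u$.
\begin{itemize}
\item If $\chi=\mu_u$, list a subcube identity query and one membership query for each
subcube of $T(u,\rho,\chi)$. If $g[u:=\chi]\ne\mu$, also list a point where these two
functions differ. The work on $u$ is finished.
\item If $\chi\ne\mu_u$, split a part as described below. Abandon $u$ if there are now
more than $l$ parts.
\end{itemize}

Suppose that $g^\theta$ answers all listed queries as $\mu$ does, where $\theta$ is a
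table of $G$. We shall check that, for $u=\tp(A_G)$, the splitting never divides a
block of $G$. Then this node is not abandoned, and its final $\chi$ is the interpolant
of the local form of $\theta$. Lemma~\ref{l:check} gives $g^\theta=g[u:=\chi]$. This
function equals $\mu$, since otherwise the last query would tell them apart.

It remains to describe the splitting. Call a module $B\subseteq u$ \df{broken} if
$\mu_u$ differs at two points that agree outside $B$ and give $B$ the same value. Once
these two points are listed, $B$ cannot lie inside a block. Take $b$ with
$\mu_u(b)\ne\mu_u(b^\rho)$. Passing from $b$ to $b^\rho$ one part at a time, we find a
broken part $P$; list its two points. There are three cases.

If $P$ is prime, replace it with its children. Every block in $P$ is smaller than $P$,
so it lies in one child.

If $P$ is not prime and has a broken child, list two points for this child, and divide
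$P$ into the child and the rest. The child is a node not contained in a block, so it
is a union of blocks.

Otherwise fix the variables of $u\setminus P$ as in the two points for $P$. Then
$\mu_u$ becomes a function $\xi(t)$ of the vector $t$ of values of the children of
$P$, and $\xi$ is not determined by $g_P$. Let $e_i$ be the unit vectors.
\begin{itemize}
\item If $P$ is conjunctive, encode controlling values by $1$. Then $\xi$ is not
constant on non-zero vectors, so $\xi(t\lor e_j)\ne\xi(t)$ for some $t\ne0$ and some
$j$. Put $t^i=t\lor e_i$ for all $i$, and note that $t^i=t$ for some $i$.
\item If $P$ is linear, then $\xi$ is not constant on some parity class. Hence
$\xi(t\oplus e_j)\ne\xi(t\oplus e_{j'})$ for some $t,j,j'$. Put $t^i=t\oplus e_i$ for
all $i$.
\end{itemize}
List one point for every $t^i$, and divide the children of $P$ according to
$\xi(t^i)$. Both classes are non-empty. If the $i$-th and the $j$-th child lie in the
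same block, then $t^i$ and $t^j$ give the same pattern, so the two children are in the
same class.
\end{proof}

The last lemma of this subsection will keep the states good. It uses a factor of $n$
fewer queries, so that it can be applied to all the remaining variables.

\begin{lemma}[blocking lemma]
\label{l:block}
Suppose that there is a hint $c$, and let $\mu=g[A:=\beta]$ be a blocking function.
There is a set of $O(n^{k-1})$ queries that distinguishes $\mu$ from every $g^\theta$
such that $\theta$ is a table of a gate $G$ and one of the following holds:
\begin{itemize}
\item[\textup{(I)}] $G$ is critical, $c$ is a child of its pair $w_1$, and $\theta$ is
not the current table;
\item[\textup{(II)}] the modules of two inputs of $G$ form a pair $w_1$, $c$ is a
child of $w_1$, and $\theta$ is the negation of the current table whenever $w_1$ is
not mixed.
\end{itemize}
\end{lemma}

\begin{proof}
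(I) Fix a variable $x\in A$ and a point $b$ at which $g$ is sensitive to $x$. Since
$x$ is fictitious for $\mu$, it suffices to find $O(n^{k-1})$ points such that
$g^\theta$ is sensitive to $x$ at one of them. Each point is queried with both values
of $x$.

Put $c_1=c$. Guess the node $u=\tp(A_G)$ and a child $c_i$ of $w_i$ for every $i\ge2$.
The node $u$ is an ancestor of $c$ at distance less than $l$, so there are
$O(n^{k-1})$ guesses, and we try them all. For the right guess, $u$ is linear, and $S$
and $O$ are unions of its children. Call a node \df{plain} if it contains neither $x$
nor any of the $c_i$. Modify $b$ as follows:
\begin{itemize}
\item assign every plain child of $u$ as in $a$;
\item make every plain sibling of every $c_i$ neutral;
\item give the nodes $c_i$ that do not contain $x$ all combinations of values.
\end{itemize}
This yields at most $2^k$ points. For the right guess the instructions concern disjoint
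nodes; guesses for which they make no sense are skipped. Consider the right guess.

If $x\notin u$, then $S$ has its base value and the pairs take all combinations of
values. As $\alpha$ is not constant, the local form of $\theta$ equals $g_u(b)$ at one
of the points, and $g^\theta$ is sensitive to $x$ there.

If $x\in u$, then $b$ provides a context for $u$. If $x\in S\cup O$, the child of $u$
containing $x$ is unchanged; take the point at which all $c_i$ are neutral, so that no
pair is mixed. If $x\in w_i$, the child of $w_i$ containing $x$ is unchanged, and $S$
has its base value. Take the point at which the other children of $w_i$ are neutral
and the other pairs make $\alpha$ sensitive to its $i$-th argument. In both cases
$g^\theta$ is sensitive to $x$.

(II) Let $v=\tp(w_1)$; this is the parent of $c$. Either $A_G$ contains $v$, or it is
a union of children of $v$ that includes $w_1$. Consider a point that provides a
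context for $v$, makes the children of $v$ outside $w_1$ neutral, and does not mix
$w_1$. In both cases it provides a context for $A_G$, so $g^\theta\ne g$ at this
point.

Suppose first that all variables of $v$ are fictitious for $\mu$. Ask the subcube
identity query for $\kappa_v$. The function $\mu$ is constant on this subcube. The
function $g^\theta$ is not: take two points as above, with the children of $w_1$ all
neutral and all controlling.

Otherwise $\mu$ differs at two points that agree outside $v$. In both, replace the
assignment to $A$ with $\sigma(A,\beta)$. The values of $\mu$ do not change, and now
$g=\mu$ at both points. Hence they provide a context for $v$, and at one of them all
children of $v$ are neutral. At this point $g^\theta\ne g=\mu$, so one membership
query suffices.
\end{proof}

\subsection{Upper bound for finite bases}
\label{ss:upper}

The algorithm first asks whether $f$ is constant, in which case one more query
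identifies it. Otherwise it fixes variables one at a time, keeping the projection
non-constant, until both values of the next variable $x$ make the projection constant.
This takes $O(n)$ queries and gives a state with $R=\{x\}$.

The rest of the work is divided into \df{stages}. In a stage we attach a set $Q(M)$ of
$O(n^k)$ queries to every answer sheet $M$. We use Theorem~\ref{T:maj} to find a sheet
that agrees with $f$ on $Q(M)$, and then stop or make a step, as this sheet prescribes.

Some sheets are excluded at once. The answers of $M$ to membership queries define a
Boolean function. If its other answers are not those of this function, take a smallest
subcube with a wrong answer. Let $Q(M)$ consist of this subcube and, unless it is a
point, its two halves and one point in each half. No function agrees with $M$ on these
queries. So we may regard $M$ as a Boolean function. If fixing the variables outside
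$R$ as in $a$ does not turn $M$ into $g$, let $Q(M)$ be one membership query showing
this. For every other $M$, the set $Q(M)$ and the outcome are defined as follows.

\begin{enumerate}
\item A \df{probe} is a subcube of $T(u,\{u\},g_u)$, for some node $u$, with
$\kappa_u$ appended. There are $O(n^k)$ probes, and $g$ is constant on each. A set
$K\subseteq X\setminus R$ is \df{sealing} if $M$ is constant on every probe when the
variables of $K$ are fixed as in $a$ and those outside $R\cup K$ are free. The set
$X\setminus R$ is sealing. Choose a minimal sealing set $K$ and include the
corresponding subcube identity queries. If $K=\emptyset$, the outcome is to stop and
output $g$.

\item Let $y\in K$. By minimality, there is an assignment $a_y$ that agrees with $a$
on $R\cup K$ and has the following property. If the variables outside $R$ are fixed as
in $a_y$, but with $y$ flipped, then $M$ becomes a function $\mu_y\ne g$. Denote by
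$f_y$ the corresponding projection of $f$. For every $y\in K$, include a membership
query showing that $\mu_y\ne g$.

\item If all the functions $\mu_y$ are blocking and there is a hint, include the
queries of Lemma~\ref{l:block} for every $\mu_y$, addressed to $f_y$.

\item Choose $y\in K$, with $\mu_y$ not blocking if possible. Include the queries of
Lemma~\ref{l:id} for $\mu_y$, addressed to $f_y$. The outcome is the step that adds
$y$, replaces $a$ with $a_y$, and has $\mu=\mu_y$.
\end{enumerate}

\begin{lemma}
\label{l:stage}
Every stage starts in a good state and has a correct outcome.
\end{lemma}

\begin{proof}
We first show that a stage starting in a good state has two properties.
\begin{itemize}
\item[(P1)] Changing $a$ outside $R\cup K$ changes neither the current table of a
represented gate nor the current function of a represented subformula.
\item[(P2)] Every $y\in K$ lies in an unrepresented input of a represented gate, and
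$f_y=g^\theta$ for a non-current table $\theta$ of this gate. This table arises from a
setting of the unrepresented inputs that gives the current table, by negating the
input that contains $y$.
\end{itemize}
Suppose that a change as in (P1) gives a gate $G$ a non-current table $\theta$. Make
the change only inside the unrepresented inputs of $G$. The resulting projection of
$f$ is $g^\theta$, and the queries of item~1 show that it agrees with $g$ on all
probes. Lemma~\ref{l:check}, with $\rho=\{u\}$ and $\chi=g_u$, gives $g^\theta=g$, a
contradiction. So the tables do not change, and (P1) follows by induction on
subformulae.

In particular, $a_y$ gives the same tables and the same projection $g$ as $a$ does. By
item~2, flipping $y$ changes this projection. It can affect only the largest
unrepresented subformula containing $y$, and (P2) follows.

If $K=\emptyset$, then $f=g$ by (P1). Otherwise (P2) and Lemma~\ref{l:id} give
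$f_y=\mu_y$ for the chosen $y$, so the step produces a state. The outcome is therefore
correct.

It remains to show that a state is good if all earlier states were. By (P1) for the
earlier stages, the function that a represented subformula had in an earlier state
$(R',a',g')$ is obtained from its current function by fixing $R\setminus R'$ as in
$a$. Also $a$ and $a'$ agree on $R'$. In particular, $g'$ is a projection of $g$, and
the value of a subformula at $a$ does not change once it is represented. If $z\cup r$
is a pair of $g$, and $z$ and $r$ both meet $R'$, then their intersections with $R'$
form a pair of $g'$. This has the following consequence.
\begin{itemize}
\item[$(*)$] For every pair $z\cup r$, the younger of the oldest variables of $z$ and
of $r$ was added by a blocking step.
\end{itemize}
Indeed, let this variable be $x\in z$, added to the state $(R',a',g')$. After the
step, $\{x\}$ and $r\cap R'$ form a pair. The controlling value of $x$ makes the
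variables of $r\cap R'$ fictitious, so it is not $a(x)$. For this value, the function
is $g'$ with $r\cap R'$ replaced by its controlling constant.

Now let $G$ be critical. Take the oldest variable of each of its modules $z_i,r_i$,
and let $x$ be the youngest of these $2k$ variables; say $x\in z_1$. By $(*)$, $x$
became the pivot when it was added. As long as it remains the pivot, the hint is the
child of $w_1$ containing $x$. This is because $x$ is the oldest variable of $z_1$,
while $r_1$ contains an older one.

Suppose that $x$ is still the pivot. If $z_1$ contained a child of $w_1$ besides the
hint, these two children would form a pair, and $(*)$ would give a later blocking
step. Hence $z_1$ is the hint, as required.

Suppose that $x$ is no longer the pivot. Consider the stage that made the first
blocking step after $x$ was added. In that stage the pivot was $x$, and the inputs of
$G$ corresponding to all $z_i,r_i$ were represented. All the functions $\mu_y$ were
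blocking, so the queries of item~3 were included. There are two cases.

If the input corresponding to $S$ was represented, then $G$ was already critical, with
the same two tables. These tables differ, because $G$ depends on all its inputs. By
(P1), the unrepresented input contained some $y\in K$. By (P2), $f_y$ was as in
case~(I) of Lemma~\ref{l:block}.

If the input corresponding to $S$ was not represented, then $G$ had two unrepresented
inputs. By the definition of a critical gate, negating the input $S$ negates $G$
whenever $w_1$ is not mixed, whatever the value of the other unrepresented input. By
(P1), the input $S$ contained some $y\in K$. By (P2), $f_y$ was as in case~(II) of
Lemma~\ref{l:block}.

In both cases the queries of item~3 distinguish $f_y$ from $\mu_y$. But $f$ agreed
with $M$ on them, a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{th:upper}
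Let $l\ge3$, and let all functions of a basis have fan-in at most $l$. Then read-once
functions of $n$ variables over this basis can be identified with
$O(n^{\lceil l/2\rceil})$ membership and subcube identity queries.
\end{theorem}

\begin{proof}
Put $k=\lceil l/2\rceil-1$, so that the basis is contained in $B_{2k+2}$, and run the
algorithm above. By Lemma~\ref{l:stage}, it outputs $f$ after at most $n$ stages.

Let $d=\Theta(n^k)$ bound the size of all the sets $Q(M)$. In each stage, apply
Theorem~\ref{T:maj} to the set of read-once functions over $B_{2k+2}$ that are
consistent with all answers so far. A read-once formula has fewer than $n$ gates of
fan-in at least two, so there are initially $2^{O(n\log n)}$ such functions. The
logarithms in Theorem~\ref{T:maj} telescope, and the total number of queries is at
most
\[
O(n)+nd+\frac{d}{\log d}\cdot O(n\log n)=O(n^{k+1}).\qedhere
\]
\end{proof}

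\subsection{Lower bound for the basis $B_l$}
\label{ss:lower}

\begin{theorem}
\label{th:lower}
Let $k\ge1$ and $m=\lfloor n/(k+1)\rfloor\ge2$. There is a read-once function $g$ over
$\{\land,\oplus\}$ such that at least $m^{k+1}/2$ membership and subcube identity
queries are needed to distinguish $g$ from all other read-once functions of $n$
variables over $B_{2k+1}$.
\end{theorem}

\begin{proof}
Choose disjoint sets $Y,Z_1,\dots,Z_k$ of $m$ variables each, and put
\[
g=\bigoplus_{y\in Y}y\ \oplus\ \bigoplus_{i=1}^k\ \bigwedge_{x\in Z_i}x .
\]
Call a point \df{special} if exactly one variable $z_i$ of each $Z_i$ is zero at it.
Its \df{label} is $(z,\eta)$, where $z=(z_1,\dots,z_k)$ and $\eta$ is the restriction
of the point to $Y$.

Take fewer than $m^{k+1}/2$ queries and answer them according to $g$. Each answer is
forced by the values of $g$ on a set of points that carries at most two labels. For a
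membership query, this set is one point. For a subcube on which $g$ is not constant,
it consists of two points with different values. For a subcube on which $g$ is
constant, it is the whole subcube. In the last case all of $Y$ is fixed and each
conjunction is constant. If the subcube contains a special point, it must therefore
fix each $z_i$ to zero, and all its special points have the same label.

Thus fewer than $m^{k+1}$ labels occur, and some $z$ occurs with fewer than $m$
vectors $\eta$. By linear algebra over $\mathbb F_2$, there is a non-empty
$S\subseteq Y$ on which all these vectors have even parity. Let $s$ be the parity of
the variables of $S$, and $r_i$ the conjunction of the variables of
$Z_i\setminus\{z_i\}$. The function
\[
h=\bigoplus_{y\in Y\setminus S}y\ \oplus\
\Bigl(s\oplus\bigoplus_{i=1}^k z_ir_i\oplus s\prod_{i=1}^k\overline z_i\,r_i\Bigr)
\]
is read-once over $B_{2k+1}$, since the bracket is one gate with the inputs
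$s,z_1,r_1,\dots,z_k,r_k$. It differs from $g$ exactly at the special points with this
$z$ and with $s=1$. No such point lies in the sets chosen above, so $h$ gives the same
answers as $g$.
\end{proof}

Taking $k=\lceil l/2\rceil-1$, so that $2k+1\le l$, we obtain the exact order of
growth.

\begin{cor}
For every fixed $l\ge3$, exact identification of read-once functions of $n$ variables
over $B_l$ takes $\Theta(n^{\lceil l/2\rceil})$ membership and subcube identity
queries.
\end{cor}

The same order of growth holds for Valiant's necessity and possibility queries, since
the two models simulate each other with constant overhead~\cite{cv}. It is also the
worst-case cost of simulating one equivalence query, for which \cite{cv,ch} give
$O(n^l)$. Indeed, one can simply identify the target, and Theorem~\ref{th:lower}
applies already to confirming that $f=g$.

\section{Open problems}

Three questions are left open.
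\begin{enumerate}
\item For $B_2$, Theorem~\ref{th:upper} gives $O(n^2)$ queries, and counting gives
$\Omega(n\log n)$. What is the true order of growth?
\item Our algorithm takes majority votes over exponentially many functions. Can the
bound of Theorem~\ref{th:upper} be attained in polynomial time?
\item In Theorem~\ref{th:lower}, one factor of $m$ comes from finding a vector of odd
parity on an unknown set, which a random vector does with probability $1/2$. For odd
$l\ge5$, do randomized algorithms need only $O(n^{\lfloor l/2\rfloor})$ queries?
\end{enumerate}

\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

We prove Lemma~\ref{l:cover}. A \df{site} is a part with at least two variables, or an
inner node inside a part at distance less than $l$ from $u$. Sites depend only on $u$
and $\rho$. They form a forest under inclusion and have $O(m_u)$ children in total.
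For every $\Bl$, all forks are sites. The family $T(u,\rho)$ is the union of two
families, one for each condition.

\paragraph{Condition (a).}
For a site with $d$ children we define a \df{long list} of $O(d)$ vectors and a
\df{short list} of $O(1)$ vectors. A vector gives each child a value or leaves it
free.
\begin{itemize}
\item For a prime site, both lists consist of all $2^d\le2^l$ vectors of values.
\item For a conjunctive site, the long list consists of the all-neutral vector and the
$d$ vectors that make one child controlling and leave the others free. The short list
is the same, with the controlling child taken among the first $l$.
\item For a linear site, the short list consists of the vector of base values and the
vectors obtained from it by flipping one of the first $l$ entries. The long list is
chosen so that any prescribed parities on any at most $l$ disjoint non-empty sets of
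children are attained by one of its vectors. There are $2^{O(d)}$ such prescriptions,
and a random vector satisfies each with probability at least $2^{-l}$. So $O(d)$
vectors suffice.
\end{itemize}

The family is generated by the following choices. Choose at most $k$ \df{marked}
sites. Declare \df{open} the marked sites, all sites containing them, and any set of
parts that are sites. Choose a vector from the long list of every marked site, and
from the short list of every other open site. Each non-open child $v$ of an open site
is left free or receives $\sigma(v,\beta)$, as the vector prescribes; the entries for
open children are ignored. Each non-open part $P$ receives $\sigma(P,0)$ or
$\sigma(P,1)$. The long lists have total length $O(m_u)$, and only $O(1)$ sites are
open, so this gives $O(m_u^k)$ partial assignments.

Let a pattern satisfy (a). Mark the forks with more than one attached block, except
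for idle parts. A minimal fork has at least two attached blocks, so every fork either
contains a marked site or is a part. We can therefore make exactly the forks open.
Give each non-open part, which is a block, its value in the pattern.

At each fork, choose a vector that is compatible with the values of the attached
blocks. At a conjunctive fork, take a child in a controlling attached block if there
is such a block, and the all-neutral vector otherwise. The long lists always allow
this choice. An unmarked fork is idle or has at most one attached block. Since fewer
than $l$ of its children are forks, a single attached block contains one of the first
$l$ children. So the short list is sufficient for an unmarked fork.

Now every fork either has a non-open child fixed to a controlling value, or has no
free non-open child. By induction from below, the values of all forks are constant.
The free variables can be completed so that all blocks get the required values. Hence
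the pattern is covered.

\paragraph{Condition (b).}
Call a set $Z$ of nodes \df{admissible} if it consists of at most $k-1$ children of
sites and at most one further node. This further node must be the hint, or the first
sibling of the hint that lies in the same part. There are $O(m_u^{k-1})$ admissible
sets.

For an admissible $Z$, generate a random partial assignment from the top down. Give
every part a uniformly random value. A part or node $v$ that has received a value
$\beta$ is treated as follows.
\begin{itemize}
\item If $v$ is not a site, it is assigned $\sigma(v,\beta)$.
\item If $v$ is a prime or linear site, its children receive a uniformly random vector
of values among those giving $\beta$.
\item If $v$ is a conjunctive site and $\beta$ requires all children to be neutral,
they receive their neutral values.
\item If $v$ is a conjunctive site and $\beta$ requires a controlling child, look for
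the first child that contains or equals an element of $Z$. It receives its controlling
value, and the other children are left free. If there is no such child, all children
receive their controlling values.
\end{itemize}
The result always makes the value of every part constant.

Let a pattern satisfy (b). In every mixed fork choose a \df{guide}, that is, a child
contained in a controlling member. If the fork is the union of two blocks, one of them
the hint, choose the hint or its first sibling in the fork. Call a fork \df{live} if
it lies in the guide of every mixed fork that properly contains it. Let $Z$ consist of
the guides of the minimal live mixed forks. These forks are pairwise disjoint, so $Z$
is admissible by (b). Every live mixed fork properly contains an element of $Z$, and
all such elements lie in its guide.

Run the random process for this $Z$. With probability at least $2^{-l}$, all parts
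receive their values in the pattern. Suppose that a live fork has received its value
in the pattern. If it is prime or linear, its at most $l$ members all get their values
in the pattern with probability at least $2^{-l}$. If it is conjunctive and not mixed,
the rule is compatible with the pattern whichever child is selected. If it is mixed,
the rule makes its guide controlling and leaves the other children free, which is also
compatible with the pattern. In all cases, the forks among the children that receive
values are live.

There are fewer than $l$ forks, so the pattern is covered with probability at least
$2^{-l^2}$. Every block is a union of nodes at distance less than $l$ from $u$, so
there are $2^{O(m_u)}$ choices of $\Bl$ and the pattern. By the union bound, for each
admissible $Z$ there are $O(m_u)$ outcomes of the process that cover all the patterns
assigned to $Z$. Together they form a family of size $O(m_u^k)$, which completes the
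proof. \qed

\end{document}
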